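# The Price of Hidden Shifts: Sharp Supremum-Type Discounted Regret With and Without Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of Adam models gradients as a piecewise i.i.d. sequence with hidden segments. It reduces optimization to a *supremum-type discounted regret*, which measures the worst segment against the square root of its discounted length. Its bound on this regret is $O(\sqrt{c_1})$, where $c_1$ controls the normalized signal-to-noise ratio. We determine the minimax value, including the leading constant. Suppose comparators have norm at most $D$ and updates have root-mean-square norm at most $(1+\theta)D$, with $\theta\in[0,1]$. Given $c_1$, a known second-moment bound on the costs, and a horizon no shorter than the discount window, the normalized value is

$$(1+o(1))\sqrt{8\log\frac{\log c_1}{\theta+c_1^{-1/2}}}\qquad(c_1\to\infty),$$

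uniformly in $\theta$, the dimension and the discount. The best clipped learner therefore pays $2\sqrt{\log c_1}$, while any fixed $\theta>0$ lowers the price to $\sqrt{8\log\log c_1}$. Adam-FTRL pays $\Theta(\sqrt{c_1})$ under every deterministic tuning that meets the budget $\theta=1$. The lower bound needs only one shift and Gaussian noise, and the matching learner needs only second moments.

## 1 Introduction

The online-to-nonconvex conversion turns regret bounds into stationarity guarantees (Cutkosky et al., 2023). Its discounted form explains momentum and clipped variants of Adam (Zhang & Cutkosky, 2024; Ahn et al., 2024; Ahn & Cutkosky, 2024).

*The Role of Stochastic Environments in Enabling Adam* (Anonymous; henceforth RSE) makes two changes to this scheme. It replaces adversarial costs by hidden static segments. It also drops clipping, so updates may be twice as long as the comparators. The online learner must then have small regret on *each* segment, measured against that segment's discounted length. RSE bounds this supremum-type regret by $3\sqrt{1+2c_1}$, and the same dependence on $c_1$ appears in its convergence theorem.

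We ask how far this factor can be reduced. The answer depends on how far the updates may leave the comparator ball. The table gives the values as $c_1\to\infty$, in the model of Section 2.

| Learner | Worst-case supremum-type regret |
|---|---|
| Adam-FTRL, any deterministic tuning with budget $\theta=1$ | $\Theta(\sqrt{c_1})$ |
| Best learner with $\theta=0$ (clipped) | $(2+o(1))\sqrt{\log c_1}$ |
| Best learner with $\theta=c_1^{-\alpha}$, fixed $0<\alpha\le 1/2$ | $\sqrt{(8\alpha+o(1))\log c_1}$ |
| Best learner with fixed $\theta\in(0,1]$ | $\sqrt{(8+o(1))\log\log c_1}$ |

Our contributions are as follows.

- *A lower bound for every learner.* One hidden shift forces the values in the last three rows (Theorem 4.1). No learner within the budget can remove $c_1$ from RSE's regret bound.
- *A matching learner.* We attain the same constant in every dimension, for any number of segments, under a known second-moment bound (Theorem 5.3).
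- *The role of static segments.* If the mean may react to the learner and regret is measured on all intervals, then even $\theta=1$ costs $(1-o(1))\sqrt{\log c_1}$ (Theorem 4.2).
- *An optimization guarantee.* When a run has expected shifting complexity at most $c_0$, our learner replaces RSE's factor $c_0\sqrt{1+2c_1}$ by $O(c_0\sqrt{\log\log c_1})$, for the gradient norm itself (Theorem 6.1).

### 1.1 Related Work

**Adam as an online learner.** Xie et al. (2026), Liu (2026) and Pang (2026) analyze clip-free forms of Adam through the conversion. Those works concern particular algorithms and general gradient sequences. We study all learners under RSE's per-segment criterion.

**Regret on intervals.** Without discounting, this criterion is the strongly adaptive regret of Daniely et al. (2015), restricted to static segments. For bounded gradients, Jun et al. (2017) obtain $O(\sqrt{\ell\log T})$ on intervals of length $\ell$. The logarithm disappears if regret is summed over a segmentation (Panigrahy & Popat, 2013; Pasteris et al., 2024), but a bound on the sum does not control the worst segment.

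Against an adversary, leaving the ball gains at most a constant factor, by the constraint reduction of Cutkosky & Orabona (2018). That reduction makes the costs depend on the learner's actions, so it does not preserve static segments. We know of no earlier result giving the dependence on $\theta$ or the leading constant.

**Adaptive estimation.** Logarithmic prices of adaptation are classical in estimation (Lepski, 1990; Brown & Low, 1996), and iterated logarithms are classical in testing (Spokoiny, 1996). Mazzetto & Upfal (2023) select a window under drift with an iterated-logarithm overhead, in high probability and up to constants. Gafni et al. (2026) study cumulative squared error under multiple change points.

We borrow several tools. Our learner intersects confidence sets, following Goldenshluger & Nemirovski (1997). The sets combine the PAC-Bayesian method of Catoni & Giulini (2018) with an inequality of Delyon (2009). Our lower bounds use change of measure as in change detection (Lai, 1998) and the truncated second-moment method (Ingster & Suslina, 2003).

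## 2 Preliminaries

In round $t\in[T]$, a possibly randomized learner chooses $z_t\in\mathbb R^d$ and then observes a cost vector $v_t$. Fix a discount $\beta\in(0,1]$, and let $h(\ell)=\sum_{i=0}^{\ell-1}\beta^i$.

For $\beta<1$, put $H=1/(1-\beta)$ and assume $T\ge H$. For $\beta=1$, put $H=T$. In both cases,

$$T\ge H,\qquad \beta\ge 1-1/H,\qquad H/2\le h(T)\le H. \tag{1}$$

**Definition 2.1 (Environment).** Let $3\le c_1\le H$ and $\gamma=\sqrt{c_1/H}$. An environment partitions $[T]$ into intervals, called segments, which are fixed in advance and hidden from the learner. The costs are independent, and their law is constant on each segment. Their means $\mu_t$ satisfy

$$\mathbb E\|v_t\|^2\le M^2,\qquad \|\mu_t\|^2\le\gamma^2\,\mathbb E\|v_t\|^2 .$$

The second condition is RSE's bound on the normalized signal-to-noise ratio (NSNR). It is vacuous when $c_1=H$. The learner knows $M$, $c_1$, $\beta$, $T$ and the comparator radius $D$.

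**Definition 2.2 (Supremum-type regret).** Let $\ell(t)$ count the rounds of the current segment up to and including $t$. Define

$$\mathrm{SReg}=\max_{t\in[T]}\ \max_{\|u\|\le D}\ \frac{\mathbb E\sum_{s=t-\ell(t)+1}^{t}\beta^{t-s}\langle v_s,z_s-u\rangle}{DM\sqrt{h(\ell(t))}} .$$

For $\beta<1$, this is the quantity in RSE's Remark 4.7, multiplied by $\sqrt{1-\beta}/(DM)$ and maximized over $t$.

**Definition 2.3 (Budget).** A learner has *budget* $\theta\in[0,1]$ if $\mathbb E\|z_t\|^2\le(1+\theta)^2D^2$ in every round of every environment. Let $\mathcal R^*_\theta$ be the infimum, over such learners, of the worst-case value of $\mathrm{SReg}$.

Clipping to the comparator ball gives budget $0$, and RSE works with budget $1$. Throughout, logarithms are natural and

$$\vartheta=\theta+c_1^{-1/2},\qquad \Lambda=\log\frac{\log c_1}{\vartheta}.$$

Note that $\log\log c_1-\log 2\le\Lambda\le\log c_1$.

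## 3 Background

### 3.1 Conversion and Shifting Complexity

The conversion sets $x_t=x_{t-1}+\rho_tz_t$ with independent $\rho_t\sim\mathrm{Exp}(1)$. It then gives the learner a stochastic gradient $v_t$ of the objective $F$ at $x_t$.

Suppose the segments of $[t]$ have lengths $\ell_i$ and last rounds $e_i$. Their *shifting complexity* is

$$C_t=\sum_i\beta^{t-e_i}\sqrt{1-\beta^{\ell_i}},$$

and RSE assumes that it is at most $c_0$. With two segments, $C_t\le\max_{y\in[0,1]}(y+\sqrt{1-y})=5/4$.

In our notation, RSE's Theorem 4.6 is a stationarity bound of the form
$$\frac{\Delta}{DT}+O\!\left(c_0M\sqrt{1-\beta}\,(1+\mathrm{SReg})\right),\qquad \Delta=F(x_0)-\inf F.$$
This motivates Definition 2.2. None of our proofs uses a result of RSE.

### 3.2 Limitations of Adam-FTRL

Adam-FTRL plays $z_1=0$ and $z_t=-\eta_t\hat m_t/\sqrt{\hat s_t}$. Here $\hat m_t$ and $\hat s_t$ are the bias-corrected exponential averages of $v_s$ and $\|v_s\|^2$ over $s<t$, with parameters $\beta_1,\beta_2\in(0,1)$. We allow any deterministic learning rates $\eta_t\ge0$.

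**Theorem 3.1 (Adam-FTRL).** *Let $H\ge4$.*

1. *Every learner with budget $1$, including $z_t\equiv0$, has $\mathrm{SReg}\le3\sqrt{c_1}$.*
2. *If Adam-FTRL has budget $1$, then $\mathrm{SReg}\ge\sqrt{c_1}/23$ in some one-segment environment.*
3. *If $\beta_1\ge\beta$, then, with no budget assumed, Adam-FTRL has $\mathrm{SReg}\ge\sqrt{c_1}/7$ in some two-segment environment.*

The proof is in Appendix A.1. RSE's order $\sqrt{c_1}$ is thus exact for Adam-FTRL, but it is also the order achieved by never moving.

### 3.3 Paper Organization

Section 4 gives lower bounds for all learners. Section 5 gives the matching learner, and Section 6 applies it to optimization.

## 4 Lower Bounds in Shifting Stochastic Environments

### 4.1 One Hidden Shift

**Theorem 4.1.** *For every $\delta\in(0,1)$ there is a constant $c(\delta)$ such that the following holds for all $d$, $\beta$, $T$, $\theta\in[0,1]$ and $c_1\in[c(\delta),H]$. Every learner with budget $\theta$ has*

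$$\mathrm{SReg}\ge(1-\delta)\sqrt{8\Lambda}$$

*in some Gaussian environment with at most two segments and a fixed positive definite covariance.*

The proof is in Appendix A.2. On a long segment with a weak signal, the learner must stay close to the best comparator, and the budget limits its fluctuations there. We then reverse the signal at an unknown time and at one of about $\log c_1$ strengths. The permitted fluctuations are too small for the learner to respond quickly to all of them.

### 4.2 Reactive Drift

Appendix B of RSE also considers conditional means that vary without static segments. Call an environment *reactive* if the law of $v_t$ may depend on the past and on $z_t$, with the two inequalities of Definition 2.1 holding conditionally. Define $\mathrm{IReg}$ as in Definition 2.2, but maximize over all intervals $I\subseteq[T]$ and normalize by $DM\sqrt{h(|I|)}$.

**Theorem 4.2.** *For every $\delta\in(0,1)$ there is $c(\delta)$ such that the following holds whenever $c_1\in[c(\delta),H]$. If a learner has $\mathbb E\|z_t\|^2\le4D^2$ in all rounds of all reactive environments, then in one of them*
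$$\mathrm{IReg}\ge(1-\delta)\sqrt{\log c_1}.$$

The proof is in Appendix B.

## 5 Online Learning Method: Intersecting Confidence Balls

### 5.1 Algorithm

Rescale so that $D=M=1$. Fix $\epsilon\in(0,1/2]$ and set

$$J=\left\lceil\frac{\log c_1}{\log(1+\epsilon)}\right\rceil,\qquad \mathcal N=\left\{\lceil(1+\epsilon)^j\gamma^{-2}\rceil:0\le j\le J\right\},$$

$$L=\max\left\{\epsilon^{-5},\ \log\frac{12(J+1)}{\epsilon\vartheta}\right\},\qquad \tau_n=\sqrt{2L/n},\qquad \kappa=1+\epsilon\theta .$$

> **Algorithm 1** (round $t$)
>
> 1. For each window length $n\in\mathcal N$ with $n<t$, truncate the last $n$ costs to $w_s=v_s\mathbf 1\{\|v_s\|\le1/(\epsilon\tau_n)\}$. Compute $\hat\mu_n=\frac1n\sum w_s$ and $V_n=\frac1n\sum\|w_s\|^2$.
> 2. Let $B_n$ be the closed ball with center $\hat\mu_n$ and radius $\tau_n\left[(1+\epsilon)\frac{5+V_n}{6}+\epsilon\right]$.
> 3. Intersect the balls in order of increasing $n$, stopping before the intersection becomes empty. Let $\tilde\mu_t$ be the point of least norm in the result.
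> 4. Play $z_t=-\kappa\,\tilde\mu_t/\|\tilde\mu_t\|$. Play $0$ if $\tilde\mu_t=0$ or no window is available.

### 5.2 Confidence Balls and Regret

The sharp constant requires two properties of the balls. They must rarely miss the mean, and their centers must typically be much closer to the mean than their radii suggest.

**Lemma 5.1.** *Suppose the last $n$ costs are i.i.d. with mean $\mu$ and second moment at most $1$. Then $\Pr(\mu\notin B_n)\le e^{-L}$. Moreover,*

$$\max_{y\in B_n}\|y-\mu\|\le\tau_n(1+3\epsilon+\zeta),$$

*where $\zeta\ge0$ is a function of these costs with $\mathbb E\zeta^2\le\epsilon^3$.*

For $\mu\ne0$, let $\phi_t=1-\cos\angle(\tilde\mu_t,\mu)\in[0,2]$, with $\phi_t=1$ when $z_t=0$. Then

$$\langle\mu,z_t\rangle+\|\mu\|=\|\mu\|\,(\kappa\phi_t-\epsilon\theta). \tag{2}$$

**Lemma 5.2.** *In the setting of Lemma 5.1, let $n\in\mathcal N$ and suppose $\omega:=(1+4\epsilon)\tau_n/\|\mu\|\le1$. Then, whatever the earlier costs were, $\phi_t\le U$ for a nonnegative function $U$ of the last $n$ costs with*

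$$\mathbb E\,U\le\epsilon\vartheta/6+(1+2\epsilon)\omega^2 .$$

**Theorem 5.3.** *Algorithm 1 always has $\|z_t\|\le(1+\epsilon\theta)D$. In every environment of Definition 2.1,*

$$\mathrm{SReg}\le e^{7\epsilon}\sqrt{8L}+4 .$$

The proofs are in Appendix A.3. For fixed $\epsilon$ we have $L\le\Lambda+O_\epsilon(1)$ as $c_1\to\infty$. Together with Theorem 4.1, this gives the main result.

**Corollary 5.4 (Minimax value).** *As $c_1\to\infty$, uniformly in $\theta\in[0,1]$, $d$, $\beta$ and $T$ subject to $c_1\le H\le T$,*

$$\mathcal R_\theta^*=(1+o(1))\sqrt{8\Lambda}.$$

*The same holds if the budget is imposed almost surely. For $\beta<1$, it also holds if the environments are restricted to shifting complexity at most $c_0$, for any $c_0\ge5/4$.*

**Remark 5.5.** Take $\beta=1$ and $c_1=T$. The best guarantee $R\,DM\sqrt\ell$ on the expected regret of all hidden static segments has $R\sim2\sqrt{\log T}$ for learners confined to the ball. It has $R\sim\sqrt{8\log\log T}$ once the ball is enlarged by any fixed factor in $(1,2]$.

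## 6 Optimization Guarantee

### 6.1 Convergence Behavior

Inside the conversion, the segments depend on the iterates. We therefore define them as the maximal runs of rounds on which the law of the stochastic gradient at $x_t$ is constant. The complexity $C_t$ is then random.

**Theorem 6.1.** *Let $\beta<1$, and let $F$ be differentiable, Lipschitz and bounded below. Suppose that at every point the stochastic gradient is unbiased and satisfies the two inequalities of Definition 2.1. Run the conversion with Algorithm 1, taking $\theta=1$ and $\epsilon=1/2$. If this run has $\mathbb E\,C_t\le c_0$ for all $t\le T$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|\le\frac{\Delta}{DT}+360\,c_0M\sqrt{(1-\beta)L},\qquad L=O(\log\log c_1).$$

The proof is in Appendix A.4.

### 6.2 Interpretation

**Optimization.** Take $1-\beta=\epsilon_0^2/M^2$ and $T\ge\max\{H,\Delta/(D\epsilon_0)\}$, as in RSE's tuning. The NSNR assumption alone gives $\|\nabla F(x_t)\|\le\sqrt{c_1}\,\epsilon_0$. Theorem 6.1 gives $O(c_0\sqrt{\log\log c_1})\,\epsilon_0$ at a uniformly random iterate. The gradient norm dominates RSE's relaxed stationarity measure, so the bound applies to that measure too. For the relaxed measure alone, Zhang & Cutkosky (2024) need no environmental factor.

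**Why the budget matters.** The learner monitors about $\log c_1$ windows, and any of them can raise a false alarm. On a long segment it can afford false alarms in a fraction $c_1^{-1/2}$ of rounds. By (2), a longer update earns negative regret when it points the right way, which pays for a further fraction of order $\theta$. Each window may therefore err with probability about $\vartheta/\log c_1=e^{-\Lambda}$.

## 7 Discussion

RSE's two changes work together. Static segments and a slightly larger update norm give an iterated logarithm. A full logarithm returns under clipping, or when intervals with reactive drift are included. Adam-FTRL attains neither rate.

- **Scope of the lower bounds.** They concern supremum-type regret, and not the oracle complexity of optimization. We do not claim that Theorem 6.1 is optimal. An analysis that sums regret across segments may avoid its iterated logarithm.
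- **Cost of the learner.** Algorithm 1 uses $M$ and $c_1$ and stores $O(H)$ vectors. The leading constant is asymptotic.
- **Oblivious drift.** We leave open the optimal interval regret when the means drift arbitrarily but are fixed in advance.

## References

- K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. arXiv:2405.18199, 2024.
- K. Ahn, Z. Zhang, Y. Kook, and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. arXiv:2402.01567, 2024.
- Anonymous. The role of stochastic environments in enabling Adam. Manuscript under review.
- L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
- O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. Preprint, 2018.
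- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 2009.
- T. Gafni, G. Iyengar, and A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406, 2026.
- A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.
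- T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory*, 1998.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
- A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.
- Y. Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.
- R. Panigrahy and P. Popat. Optimal amortized regret in every interval. Preprint, 2013.
- S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. arXiv:2405.20824, 2024.
- V. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 1996.
- Y.-F. Xie, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.
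- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.

## A Appendix

We rescale to $D=M=1$, so that $\|\mu_t\|\le\gamma\le1$. Let $\mathbf e$ be the first coordinate vector and $y_t=\langle z_t,\mathbf e\rangle$. In an environment of Definition 2.1, $v_t$ is independent of $z_t$, so $\mathbb E\langle v_t,z_t-u\rangle=\langle\mu_t,\mathbb Ez_t-u\rangle$.

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** For part 1, each round has expected regret at most $3\gamma$. Hence $\mathrm{SReg}\le3\gamma\sqrt H=3\sqrt{c_1}$.

For the other parts, define a cost law with parameter $m$, where $|m|\le\gamma/2$. The cost equals $-\mathrm{sign}(m)\mathbf e$ with probability $|m|$, and is otherwise uniform on the unit sphere. This law has mean $-m\mathbf e$, positive definite covariance and NSNR $m^2$.

All costs have norm $1$, so $\hat s_t=1$. If round $s$ uses parameter $m_s$, then for $t\ge2$,

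$$\mathbb Ey_t=\eta_t\,\frac{\sum_{s<t}\beta_1^{t-1-s}m_s}{\sum_{s<t}\beta_1^{t-1-s}} .$$

*Part 2.* The budget in the static environment $m=\gamma/2$ gives $\eta_t\le4/\gamma$ for $t\ge2$. In the static environment $m=\gamma/8$, we then have $\mathbb Ey_t\le1/2$. Each round has regret at least $\gamma/16$ against $\mathbf e$. Thus
$$\mathrm{SReg}\ge\frac{\gamma\sqrt{h(T)}}{16}\ge\frac{\sqrt{c_1}}{23}.$$

*Part 3.* Use $m=\gamma/2$ for $n=\lceil H/2\rceil$ rounds and $m=-\gamma/2$ afterwards. Let $\ell=\lfloor H/4\rfloor$, so that $n+\ell\le T$. After $a<\ell$ rounds of the second segment, we have $n\ge2a$ and $\beta_1^a\ge3/4$. Therefore

$$\beta_1^a\sum_{i<n}\beta_1^i\ \ge\ \beta_1^a(1+\beta_1^a)\sum_{i<a}\beta_1^i\ \ge\ \sum_{i<a}\beta_1^i .$$

The old segment still outweighs the new one, so $\mathbb Ey_t\ge0$. Each of these $\ell$ rounds has regret at least $\gamma/2$ against $-\mathbf e$. Since $h(\ell)\ge3\ell/4\ge3H/32$, we get $\mathrm{SReg}\ge\frac\gamma2\sqrt{h(\ell)}\ge\sqrt{c_1}/7$. ∎

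### A.2 Proofs for Section 4.1

**Proof of Theorem 4.1.** Fix $\epsilon\in(0,1/10)$ and write $c=c_1$. Every $o(1)$ below is as $c\to\infty$ with $\epsilon$ fixed. It is uniform in $\theta,\beta,T,d$ and the learner. Note that $\Lambda\to\infty$ uniformly.

*The environments.* Put $\sigma^2=1-2\epsilon$. For a sequence with $|m_t|\le\epsilon\gamma$, let

$$v_t\sim N\!\left(-\sigma m_t\mathbf e,\ \mathrm{diag}(\sigma^2,\epsilon/d,\dots,\epsilon/d)\right). \tag{3}$$

The second moment is at most $\sigma^2(1+\epsilon^2)+\epsilon\le1$, and the NSNR is at most $m_t^2$. So these laws are admissible. Write $X_t=-\langle v_t,\mathbf e\rangle/\sigma\sim N(m_t,1)$. The other coordinates and the learner's randomness have the same law in all these environments.

Set

$$A^2=2(1-6\epsilon)\Lambda,\qquad b=\lceil\log^3c\rceil,\qquad K=\left\lfloor\frac{\epsilon\log c}{\log b}\right\rfloor,\qquad m_0=\gamma c^{-\epsilon}.$$

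For $1\le k\le K$, set $\ell_k=\lceil\gamma^{-2}\rceil b^k$ and $\alpha_k=A/\sqrt{\ell_k}$. Since $A^2\le2\log c$ and $b^K\le c^\epsilon$, for large $c$ we have

$$\ell_K\le2Hc^{\epsilon-1}=o(H),\quad \alpha_1=o(\gamma),\quad m_0=o(\alpha_K),\quad \frac{A^2}{\sqrt b}=o(1),\quad K\ge(\log c)^{1-4\epsilon}. \tag{4}$$

The environment $P$ has $m_t=m_0$ throughout. The environment $Q_{k,s}$ has $m_t=m_0$ for $t<s$ and $m_t=m_0-\alpha_k<0$ for $t\ge s$.

Let $f_t=1-y_t$. The budget gives $\mathbb Ef_t^2\le9$ in every environment. Let $\pi_t=\beta^{T-t}/h(T)$. These weights sum to $1$ and are at most $2/H$.

*Step 1: the learner barely fluctuates under $P$.* We may assume $\mathrm{SReg}\le\sqrt{8\Lambda}$ under $P$, since otherwise we are done. Comparing with $u=\mathbf e$ at time $T$ gives, for large $c$,

$$\sum_t\pi_t\,\mathbb E_Pf_t\le\frac{\sqrt{8\Lambda}}{\sigma m_0\sqrt{H/2}}\le c^{2\epsilon-1/2}. \tag{5}$$

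The identity $f_t^2=y_t^2-1+2f_t$ and the budget give $\mathbb E_Pf_t^2\le3\theta+2\mathbb E_Pf_t$. Hence

$$q:=\sum_t\pi_t\,\mathbb E_Pf_t^2\le3\theta+2c^{2\epsilon-1/2}\le5\vartheta^{1-4\epsilon}.$$

Put $\Gamma=e^{(1-5\epsilon)\Lambda}$. By (4),

$$q\Gamma/K\le5e^{-(1-4\epsilon)\Lambda}\,\Gamma=5e^{-\epsilon\Lambda}=o(1). \tag{6}$$

*Step 2: a mixture over shift sizes.* Fix $t>\ell_K$ and ages $a_k\in\{0,\dots,\ell_k-1\}$, and abbreviate $Q_k=Q_{k,t-a_k}$. On the history that determines $z_t$, the likelihood ratio of $Q_k$ to $P$ is

$$Z_k=\exp\Big(-\alpha_k\sum_{r=t-a_k}^{t-1}(X_r-m_0)-\alpha_k^2a_k/2\Big).$$

Under $Q_k$, the variable $\log Z_k$ has mean at most $A^2/2$ and variance at most $A^2$. Since $\log\Gamma=A^2/2+\epsilon\Lambda$, Chebyshev's inequality gives
$$Q_k(Z_k>\Gamma)\le\frac{2}{\epsilon^2\Lambda}=o(1).$$

Let $\tilde Z=\frac1K\sum_kZ_k\mathbf 1\{Z_k\le\Gamma\}$. Then $\mathbb E_P\tilde Z\ge1-o(1)$ and $\mathbb E_P[Z_k^2\mathbf 1\{Z_k\le\Gamma\}]\le\Gamma$. For $j<k$,

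$$\mathbb E_P[Z_jZ_k]=e^{\alpha_j\alpha_k\min(a_j,a_k)}\le e^{A^2\sqrt{\ell_j/\ell_k}}\le e^{A^2/\sqrt b}=1+o(1).$$

It follows that $\mathbb E_P(\tilde Z-1)^2\le\Gamma/K+o(1)$. Applying Cauchy–Schwarz to the discarded events and then to $(\tilde Z-1)f_t$, we obtain

$$\frac1K\sum_k\mathbb E_{Q_k}f_t\ \le\ \mathbb E_P[\tilde Zf_t]+o(1)\ \le\ \mathbb E_Pf_t+\sqrt{\big(\Gamma/K+o(1)\big)\,\mathbb E_Pf_t^2}+o(1). \tag{7}$$

*Step 3: choosing one shift.* Average (7) over uniformly distributed ages, and sum over $t>\ell_K$ with weights $\pi_t$. The omitted times have total weight $o(1)$, and $|\mathbb Ef_t|\le3$. By (5), (6), $q\le9$ and Jensen's inequality, the right side is at most $o(1)$. So some $k$, with $\ell=\ell_k$, satisfies

$$\sum_{t>\ell_K}\frac{\pi_t}{\ell}\sum_{a<\ell}\mathbb E_{Q_{k,t-a}}f_t\le o(1).$$

Reindex by $s=t-a$, and keep only the pairs $(s,a)$ with $\ell_K<s\le T-\ell_K$. A discarded pair has $t\le2\ell_K$ or $t>T-\ell_K$, so the discarded weight is $o(1)$. For fixed $s$, the weights $\pi_{s+a}$ are proportional to $\beta^{\ell-1-a}$. Hence some $s$ satisfies

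$$\sum_{a<\ell}\beta^{\ell-1-a}\,\mathbb E_{Q_{k,s}}f_{s+a}\le o(1)\,h(\ell). \tag{8}$$

Under $Q_{k,s}$, the regret against $-\mathbf e$ in round $s+a$ is $\sigma(\alpha_k-m_0)(2-\mathbb Ef_{s+a})$. Also $h(\ell)\ge\ell(1-\ell/H)$ by (1). Evaluating Definition 2.2 at $t=s+\ell-1$ and using (4) and (8),

$$\mathrm{SReg}\ge(2-o(1))\,\sigma\alpha_k\sqrt{\ell}=(1-o(1))\sqrt{(1-2\epsilon)(1-6\epsilon)\,8\Lambda}.$$

Choosing $\epsilon$ small in terms of $\delta$ completes the proof. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 5.1.** Drop the subscript $n$, and let $\bar\mu=\mathbb Ew$. The truncation bias satisfies $\|\bar\mu-\mu\|\le\epsilon\tau\,\mathbb E\|v\|^2\le\epsilon\tau$.

*Coverage.* Delyon's inequality states that $e^{x-x^2/6}\le1+x+x^2/3$ for all real $x$. To check it, note that $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$, which has the sign of $x$.

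For $\xi\in\mathbb R^d$, define

$$\Phi(\xi)=n\tau\langle\xi,\hat\mu-\bar\mu\rangle-\frac{\tau^2}{6}\sum_s\langle\xi,w_s\rangle^2-\frac{n\tau^2}{3}\mathbb E\langle\xi,w\rangle^2 .$$

Apply the inequality with $x=\tau\langle\xi,w_s\rangle$, and use independence and $1+y\le e^y$. This gives $\mathbb Ee^{\Phi(\xi)}\le1$.

Let $G_u=N(u,\epsilon I)$. By Fubini's theorem and Markov's inequality, $\int e^\Phi\,dG_0\le e^L$ with probability at least $1-e^{-L}$. On this event, Jensen's inequality gives, simultaneously for all unit vectors $u$,

$$\int\Phi\,dG_u\le L+\mathrm{KL}(G_u\|G_0)=L+\frac1{2\epsilon}\le(1+\epsilon)L .$$

Now $\int\langle\xi,w\rangle^2dG_u\le(1+\epsilon)\|w\|^2$ and $L/(n\tau)=\tau/2$. Maximizing over $u$,

$$\|\hat\mu-\bar\mu\|\le(1+\epsilon)\tau\left(\frac12+\frac V6+\frac13\right).$$

Adding the truncation bias shows that $\mu\in B_n$.

*Size.* Put $\zeta=\frac14|V-\mathbb EV|+\|\hat\mu-\bar\mu\|/\tau$. Since $\mathbb EV\le1$ and $(1+\epsilon)/6\le1/4$, the radius plus $\|\hat\mu-\mu\|$ is at most $\tau(1+3\epsilon+\zeta)$.

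Truncation gives $\mathrm{Var}(V)\le1/(n\epsilon^2\tau^2)=1/(2L\epsilon^2)$. Also $\mathbb E\|\hat\mu-\bar\mu\|^2/\tau^2\le1/(2L)$. Therefore

$$\mathbb E\zeta^2\le\frac1{16L\epsilon^2}+\frac1L\le\frac1{L\epsilon^2}\le\epsilon^3 .\qquad∎$$

**Proof of Lemma 5.2.** Suppose $\|\tilde\mu_t-\mu\|\le r\|\mu\|$. If $r<1$, then $\phi_t\le1-\sqrt{1-r^2}\le r^2$. For every $r$, it follows that $\phi_t\le2r^2$.

Let $E$ be the event that $\mu\in B_{n'}$ for all $n'\in\mathcal N$ with $n'\le n$. It depends only on the last $n$ costs. By Lemma 5.1,
$$\Pr(E^c)\le(J+1)e^{-L}\le\epsilon\vartheta/12.$$

On $E$ these balls intersect, so step 3 of the algorithm gives $\tilde\mu_t\in B_n$. There are two cases on $E$.

- If $\zeta<\epsilon$, then $\|\tilde\mu_t-\mu\|<\omega\|\mu\|$, so $\phi_t\le\omega^2$.
- If $\zeta\ge\epsilon$, then $1+3\epsilon+\zeta\le(1+4\epsilon)\zeta/\epsilon$, so $\phi_t\le2\omega^2\zeta^2/\epsilon^2$.

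Thus $U=2\cdot\mathbf 1_{E^c}+\omega^2(1+2\zeta^2/\epsilon^2)$ has the stated properties. ∎

**Proof of Theorem 5.3.** The norm bound is immediate. Consider the first $\ell$ rounds of a segment with mean $\mu\ne0$; if $\mu=0$, the expected regret is zero. Put $h=h(\ell)\le H$ and

$$a_0=(1+\epsilon)(1+2\epsilon)(1+4\epsilon)^2\,\frac{2L}{\|\mu\|^2},\qquad f(x)=\begin{cases}2,&x<a_0,\\ a_0/x,&x\ge a_0.\end{cases}$$

Consider a round $t$ preceded by $a$ rounds of the same segment. We claim that

$$\mathbb E\phi_t\le\epsilon\vartheta/6+f(\min(a,H)). \tag{9}$$

This is trivial if $\min(a,H)<a_0$. Otherwise $a\ge a_0\ge\gamma^{-2}$. The largest window $n\le a$ in $\mathcal N$ then satisfies $n\ge\min(a,H)/(1+\epsilon)$. For this window, $(1+2\epsilon)\omega^2\le a_0/\min(a,H)\le1$, and Lemma 5.2 gives (9).

The function $x\mapsto f(\min(x,H))$ is nonincreasing. The weights $\beta^{\ell-1-a}$ lie in $[0,1]$ and sum to $h$. Bound the term $a=0$ by $2$, and each other term using the integral over $[a-1,a]$. Moving all the weight onto $[0,h]$ can only increase the result, so

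$$\sum_{a<\ell}\beta^{\ell-1-a}f(\min(a,H))\le2+\int_0^hf(x)\,dx\le2+2\sqrt{a_0h}.$$

For the last step, the integral equals $2h$ when $h\le a_0$. Otherwise it equals $a_0(2+\log(h/a_0))$, and $2+\log y\le2\sqrt y$.

Since $\kappa\le3/2$, we have $\kappa\epsilon\vartheta/6-\epsilon\theta\le c_1^{-1/2}$. By (2) and (9), the discounted regret divided by $\sqrt h$ is at most

$$\frac{2\kappa\|\mu\|}{\sqrt h}+2\kappa\|\mu\|\sqrt{a_0}+\frac{\|\mu\|\sqrt h}{\sqrt{c_1}}\ \le\ 3+e^{7\epsilon}\sqrt{8L}+1 .\qquad∎$$

### A.4 Proofs for Section 6

**Proof of Theorem 6.1.** Write $\mu_t=\nabla F(x_t)$. Lemma 3.1 of Zhang & Cutkosky (2024) states that
$$\mathbb E[F(x+\rho z)-F(x)]=\mathbb E\langle\nabla F(x+\rho z),z\rangle\qquad\text{for }\rho\sim\mathrm{Exp}(1).$$
It requires the fundamental theorem of calculus along lines, which holds for differentiable Lipschitz $F$. Summing over rounds,

$$\sum_t\mathbb E\|\mu_t\|\le\Delta+\mathbb E\sum_t\big(\langle\mu_t,z_t\rangle+\|\mu_t\|\big). \tag{10}$$

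Here $\kappa=3/2$ and $\epsilon\theta=1/2$. Fix a segment, and condition on the history up to its first iterate $x_{t_0}$. This fixes its cost law and its mean $\mu$, but its length $\ell$ remains random.

*Weak signal.* If $\|\mu\|^2<216L/H$, each round contributes at most $\frac52\|\mu\|\le45\sqrt{L/H}$ to the last sum in (10).

*Strong signal.* Otherwise $x:=216L/\|\mu\|^2$ lies in $[216\gamma^{-2},H]$, so some $n\in\mathcal N$ lies in $[x,2x]$. For this window $\omega^2\le1/12$. Since $\vartheta\le2$, Lemma 5.2 gives $\kappa\,\mathbb EU\le1/2$.

Extend the segment's costs past its end with fresh independent draws from the same law. The event $\{\ell>a\}$ is decided before $v_{t_0+a}$ is drawn. Hence the extended costs from age $a$ onward are i.i.d. and independent of that event.

For $a\ge n$, let $U_a$ be $U$ evaluated on the extended costs of ages $a-n,\dots,a-1$. Then

$$\kappa\,\mathbb E[\mathbf 1\{\ell>a\}\phi_{t_0+a}]\le\kappa\,\mathbb E[\mathbf 1\{\ell>a-n\}U_a]\le\tfrac12\Pr(\ell>a-n).$$

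The sum over $a\ge n$ is at most $\frac12\mathbb E\ell$. This cancels the total of the terms $-\epsilon\theta$ in (2). The first $n$ rounds have $\kappa\phi_t\le3$. Using $n\le2x\le2H$, the segment therefore contributes at most

$$3\|\mu\|\,\mathbb E\min(\ell,n)\le3\|\mu\|\sqrt n\ \mathbb E\sqrt{\min(\ell,2H)}\le90\sqrt L\ \mathbb E\sqrt{\min(\ell,H)} .$$

*Summing over segments.* Segment $i$ contributes $\beta^{t-e_i}\sqrt{1-\beta^{\ell_i}}$ to $C_t$ for every $t\ge e_i$. Since $(1-\beta)\sum_{t=e_i}^T\beta^{t-e_i}+\beta^{T-e_i+1}=1$,

$$\mathbb E\sum_i\sqrt{1-\beta^{\ell_i}}\le(1-\beta)\sum_t\mathbb EC_t+\beta\,\mathbb EC_T\le2c_0T/H .$$

Also $1-\beta^\ell\ge\min(\ell,H)/(2H)$, so $\mathbb E\sum_i\sqrt{\min(\ell_i,H)}\le3c_0T/\sqrt H$.

Finally, $C_T\ge1-\beta^T\ge1/2$, so $c_0\ge1/2$. The last sum in (10) is thus at most
$$(270c_0+45)\,T\sqrt{L/H}\le360\,c_0T\sqrt{L/H}.$$
Dividing by $T$ and undoing the rescaling proves the theorem. ∎

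## B Reactive Drift Restores the Logarithm

**Proof of Theorem 4.2.** We use the laws (3) conditionally on the past and on $z_t$. Keep $\epsilon$, $c$, $\sigma$, $b$, $m_0$ and $\pi_t$ from Appendix A.2. Now set

$$A^2=(1-6\epsilon)\log c,\qquad \ell=\lceil\gamma^{-2}\rceil b,\qquad \alpha=A/\sqrt\ell .$$

As before, $\ell=o(H)$, $\alpha=o(\gamma)$ and $m_0=o(\alpha)$.

Let $P$ use $m_t=-m_0\,\mathrm{sign}(y_t)$, with $\mathrm{sign}(0)=1$. Let $Q_s$ follow $P$ before round $s$ and use $m_t=-\alpha$ from round $s$ onward.

Under $P$, the regret against $u=0$ in round $t$ is $\sigma m_0\mathbb E|y_t|$. We may assume $\mathrm{IReg}\le\sqrt{\log c}$ under $P$. The interval $[T]$ then gives, as in (5),

$$\sum_t\pi_t\,\mathbb E_P|y_t|\le c^{2\epsilon-1/2}. \tag{11}$$

Fix $t=s+a$ with $0\le a<\ell$. On the history that determines $z_t$, the log-likelihood ratio of $Q_s$ to $P$ is

$$\sum_{r=s}^{t-1}\left(\delta_r\xi_r+\delta_r^2/2\right),\qquad \delta_r=-\alpha+m_0\,\mathrm{sign}(y_r),\quad \xi_r=X_r+\alpha .$$

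Under $Q_s$, the $\xi_r$ are standard Gaussian innovations. The quadratic part is at most $(1/2-3\epsilon+o(1))\log c$, and the martingale part has variance at most $2A^2$.

By Chebyshev's inequality, the likelihood ratio exceeds $\Gamma=c^{1/2-5\epsilon/2}$ with $Q_s$-probability $o(1)$. Cauchy–Schwarz and the second-moment bound on $z_t$ then give

$$\mathbb E_{Q_s}|y_t|\le\Gamma\,\mathbb E_P|y_t|+o(1).$$

Average over $a<\ell$, and sum over $t>\ell$ with weights $\pi_t$. By (11), the right side is at most $c^{-\epsilon/2}+o(1)=o(1)$. The reindexing in Step 3 of Appendix A.2 gives an $s$ with

$$\sum_{a<\ell}\beta^{\ell-1-a}\,\mathbb E_{Q_s}|y_{s+a}|\le o(1)\,h(\ell).$$

Under $Q_s$, the regret against $-\mathbf e$ in round $s+a$ is $\sigma\alpha(1+\mathbb Ey_{s+a})$. The interval $[s,s+\ell-1]$ therefore gives

$$\mathrm{IReg}\ge(1-o(1))\,\sigma\alpha\sqrt{h(\ell)}=(1-o(1))\sqrt{(1-2\epsilon)(1-6\epsilon)\log c}.$$

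Choosing $\epsilon$ small in terms of $\delta$ completes the proof. ∎
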